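# Co-stabilizability Determines the Hardness of Learning to Stabilize Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng et al. [2] showed that a class of linear systems is hard to learn to stabilize if it contains two systems that are difficult to distinguish and cannot be co-stabilized. We prove a converse for compact classes of arbitrary structure. Consider the shortest horizon at which one controller can stabilize nearly all members of any family of mutually indistinguishable systems. Under a mild regularity condition, this horizon equals the sample complexity of stabilization from one trajectory, up to logarithms and a factor polynomial in the dimension. This yields a necessary and sufficient condition for poly($n$)-stabilizability, for static gains and for controllers with memory. Pairs of systems do not suffice in this condition. With $n$ states and $p$ inputs, hardness at constant confidence for static gains is always witnessed by $O(np\log n)$ systems, and more than $(n-1)(p-1)$ can be necessary. Finally, regularity cannot be dropped: one repeated unstable eigenvalue can make a class exponentially hard although all its subclasses of exponential size are easy.

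## I. Introduction

A learner who must stabilize an unknown plant usually has prior knowledge, such as a sparsity pattern, a physical parameterization, or a list of failure modes. This knowledge is described by a class of systems. We ask which property of the class determines the number of samples that the learner needs.

Tsiamis et al. [1] constructed classes with degenerate noise that need exponentially many samples in the state dimension. Zeng et al. [2] did the same with non-degenerate noise. Both proofs exhibit two systems that generate similar data and have no common stabilizing gain. Distinguishability and co-stabilizability were subsequently put forward in [3] as the factors that govern hardness, and the effect of controller memory on sample complexity was left open there. These works give sufficient conditions for hardness. They do not say whether a class can be hard for another reason, or what happens when no such pair exists.

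In this work, we show that co-stabilizability of indistinguishable systems determines the sample complexity of every regular compact class, for every controller order (Theorem 1). The upper and lower bounds differ by a polynomial factor, so they also identify exponential growth rates. They characterize poly($n$)-stabilizability (Theorem 2). We then show that the characterization fails if only pairs are considered (Theorem 3), and that irregular classes have a different source of hardness (Theorem 4).

The main step is an exploration policy that works for all regular classes at once. On one trajectory, it estimates the system as finely as any policy can distinguish two systems, with polynomial overhead. Earlier bounds for unstable identification [4], [5] concern the matrix-norm error and depend on the Jordan structure. That error is too coarse here, since an unstable trajectory reveals some parameters with exponential precision, and a structured class may require this precision. The active learning results of [6], [7] assume stable dynamics. Our bound allows any spectral radius, and it depends neither on eigenvector conditioning nor on the distance of the spectrum from the unit circle.

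Several ingredients come from earlier work. Stabilizing all members of a confidence set appears in [8]. The game value that we use is a localized relative of the fractional covering number of [9], which concerns independent episodes. VC theory was applied to robust synthesis in [10]. We also use block small-ball estimates [11], D-optimal design [12], and determinant doubling [13].

**Notation:** $\|\cdot\|$ is the Euclidean norm of a vector or finite sequence, and the spectral norm of a matrix. We write $\|\cdot\|_F$ for the Frobenius norm, $\sigma_j(\cdot)$ for the $j$th largest singular value, and $X^\dagger$ for the pseudoinverse. The $i$th coordinate of $w$ is $w^{(i)}$. The symbol $\operatorname{poly}(\cdot)$ stands for a polynomial in its arguments.

## II. Problem Setup and Preliminary Notions

We study the fully observed system
$$
x_{t+1}=Ax_t+Bu_t+Hw_t,\qquad x_0=0, \tag{1}
$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$, $n\ge2$, and $p\le n$. The $w_t$ are independent $\mathcal N(0,I_r)$ vectors. The matrix $H$ is known and has full column rank. The setting of [2] is $H=\sigma_wI_n$, and $r<n$ gives degenerate noise. We identify a system with the matrix $S=[A\ B]$ and write $z_t=(x_t,u_t)$.

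Fix an order $q\ge0$. A *controller* has the form
$$
u_t=K_{11}x_t+K_{12}c_t,\qquad c_{t+1}=K_{21}x_t+K_{22}c_t,\qquad c_t\in\mathbb R^q .
$$
Static gains are the case $q=0$. The controller *stabilizes* $S$ if the closed-loop matrix has spectral radius less than one. Otherwise it *fails* on $S$.

**Definition 1.** An *algorithm with $T$ samples* draws each of $u_0,\dots,u_{T-1}$ from a distribution that depends on the data seen so far. After observing $x_T$, it outputs a controller, possibly at random. It may depend on the class $\mathcal C_n$ that contains the unknown system.

A random output costs at most one more sample in the model of [2], since a final random input can serve as the seed.

**Assumption 1.** The class $\mathcal C_n$ is closed, and $\|A\|,\|B\|,\|H\|\le M$ on it, for a constant $M\ge2$.

**Assumption 2.** The inputs satisfy $\mathbb E\|u_t\|^2\le1$.

Both assumptions hold throughout. Any other input power can be absorbed into $B$.

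**Definition 2.** Let $R(T)$ be the infimum, over algorithms with $T$ samples, of the worst-case failure probability on $\mathcal C_n$. The *sample complexity* is $N^*(\delta)=\min\{T:R(T)\le\delta\}$. Following [1], [2], the class is *poly($n$)-stabilizable* if $N^*(\delta)\le\operatorname{poly}(n,\log(1/\delta))$ for all $0<\delta<1$.

Next, we quantify distinguishability. Let $\mathcal U_N$ be the set of covariance matrices $\Sigma$ of centered Gaussian sequences $(u_0,\dots,u_{N-1})$ that satisfy Assumption 2. When such an input is applied to $S$ in open loop, put
$$
\Gamma_S(\Sigma)=\sum_{t<N}\mathbb E\,z_tz_t^\top .
$$
This matrix is affine and monotone in $\Sigma$. If $S'-S=H\Delta$, define
$$
D(S,S';\Sigma)=\operatorname{tr}\big(\Delta\Gamma_S(\Sigma)\Delta^\top\big),\qquad D_N(S,S')=\max_{\Sigma\in\mathcal U_N}D(S,S';\Sigma).
$$
Otherwise set $D_N=\infty$. A finite $D_N$ is the value of a semidefinite program. By Lemma 1 in Appendix A, the largest KL divergence that any policy can produce in $N$ steps then lies between $D_N/2$ and $D_N$. For example, if $H=I$ and $A=A'$, then $D_N=N\|B-B'\|^2$.

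**Definition 3.** A set of systems is an *$N$-cluster* if $D_N(S,S')\le1$ for all its members $S,S'$. It is *co-stabilizable* if one controller stabilizes all its members.

**Definition 4.** The *co-stabilization defect* and the *co-stabilization horizon* of $\mathcal C_n$ are
$$
\operatorname{def}(N)=\sup_\mu\ \inf_K\ \mu\{S:K\text{ fails on }S\},\qquad N_{\rm co}(\delta)=\min\{N\ge1:\operatorname{def}(N)\le\delta\}.
$$
Here $K$ ranges over controllers, and $\mu$ ranges over probability measures whose support is an $N$-cluster in $\mathcal C_n$.

The defect is nonincreasing in $N$, and its definition involves no learning algorithm. The argument of [2] shows that $\operatorname{def}(N)\ge1/2$ for an exponentially large $N$, using a measure on two points.

**Problem 1.** Does every hard class contain indistinguishable systems that cannot be co-stabilized? If so, how many are needed?

The answer involves one more quantity.

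**Definition 5.** Let $G=[B\ H]$ and
$$
\gamma(S)=\min\Big\{1,\ \ \sigma_n\big([G\ \ AG\ \cdots\ A^{n-1}G]\big),\ \ \min_{\lambda}\sigma_{n-1}(\lambda I-A)\Big\},
$$
where $\lambda$ ranges over the eigenvalues of $A$ with $|\lambda|>1$. Put $\gamma=\inf_{S\in\mathcal C_n}\gamma(S)$. The class is *regular* if $\gamma\ge e^{-\operatorname{poly}(n)}$.

The second term is at least $\sigma_w$ when $H=\sigma_wI$. The third quantifies the usual requirement [4], [5] that each explosive eigenvalue have a single eigenvector. It is absent if there are no explosive eigenvalues. For a single-input system it is at least $\min_\lambda\sigma_n([\lambda I-A\ \ B])$, so an exponentially small stabilizability margin suffices. The family in [2] is regular.

## III. Characterization of Hard to Learn to Stabilize Classes

The first proposition extends the two-point argument to arbitrary clusters. It does not need regularity.

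**Proposition 1.** For all $T\le N$,
$$
R(T)\ge\operatorname{def}(N)\,\exp\big(-7n\sqrt{T/N}\big).
$$

The proof is in Appendix A. For a converse, the learner must confine the unknown system to a cluster. Different alternatives are exposed by different inputs, and the best inputs depend on the unknown system. Moreover, the state may explode and cannot be reset. The next proposition shows that these difficulties cost only a polynomial factor.

**Proposition 2.** For every $N\ge1$, $0<\gamma\le1$, and $0<\delta<1$, there are an exploration policy and an estimator $\hat S$ that use one trajectory of length at most
$$
N\cdot\operatorname{poly}\Big(n,\log\frac{MN}{\gamma\delta}\Big) \tag{2}
$$
and have the following property. For every $S$ with $\|A\|,\|B\|\le M$ and $\gamma(S)\ge\gamma$,
$$
\mathbb P_S\big(D_N(S,\hat S)\le1/25\big)\ge1-\delta .
$$
The polynomial in (2) is universal.

The policy alternates least squares with D-optimal input design for the current estimate. Appendix B gives the proof. Together with a minimax argument, the two propositions yield our main result.

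**Theorem 1.** Let $\mathcal C_n$ be any class with $\gamma>0$, and let $q\ge0$. Then $R(T)\le\operatorname{def}(N)+\delta$ once $T$ exceeds a bound of the form (2). Consequently,
$$
\frac{N_{\rm co}(2\delta)-1}{200\,n^2}\ \le\ N^*(\delta)\ \le\ N_{\rm co}(\delta/2)\cdot\operatorname{poly}\Big(n,\log\frac{M\,N_{\rm co}(\delta/2)}{\gamma\delta}\Big). \tag{3}
$$
The polynomial is universal. In particular, it does not depend on $q$.

The proof is in Appendix C. Up to the factors in (3), controller memory reduces the sample complexity exactly as much as it reduces the co-stabilization horizon. Knowledge of the class is needed only to choose the final controller.

The next proposition, proved in Appendix D, replaces the measure in Definition 4 by a short list.

**Proposition 3.** There is a universal constant $c$ with the following property. If $\operatorname{def}(N)>2\varepsilon$, then $\mathcal C_n$ contains a list of
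$$
m=\Big\lceil c\,(n+q)(p+q)\log(n+q)\,\frac{\log(2/\varepsilon)}{\varepsilon}\Big\rceil \tag{4}
$$
systems, with repetitions allowed, that forms an $N$-cluster and on which every controller fails at least $\varepsilon m$ times.

For static gains and constant $\delta$, take $N=N_{\rm co}(\delta/2)-1$ and $\varepsilon=\delta/4$. By Proposition 1, some subclass of $O(np\log n)$ systems needs at least $N/(200n^2)$ samples to reach failure probability $\delta/8$. By (3), this subclass is essentially as hard as the whole class.

We can now characterize the easy classes.

**Theorem 2.** Let $\mathcal C_n$ be regular and $q\le e^{\operatorname{poly}(n)}$. Then $\mathcal C_n$ is poly($n$)-stabilizable if and only if there is a polynomial $P$ such that, for all $n$ and $m$, any $m$ systems in $\mathcal C_n$ that form an $N$-cluster with $N\ge P(n,\log m)$ are co-stabilizable.

The criterion can certify easiness even when stabilization requires exponentially accurate models, as in the following case.

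**Corollary 1.** Let $p=1$ and $H=I$, and let all systems in $\mathcal C_n$ share the same $B$. Suppose that, throughout the class, all eigenvalues of $A$ have modulus at least $1+1/\operatorname{poly}(n)$ and $\sigma_n([B\ \cdots\ A^{n-1}B])\ge e^{-\operatorname{poly}(n)}$. Then $\mathcal C_n$ is poly($n$)-stabilizable by static gains.

Theorem 2 and Corollary 1 are also proved in Appendix D.

## IV. Sharpness of the Characterization

Throughout this section $H=I$.

### A. Pairs Do Not Suffice

Simultaneous stabilization is known to change character beyond two plants [14]. The next theorem measures the effect on learning.

**Theorem 3.** Let $q=0$, $2\le p\le n$, and $N\ge1$.

(a) There is a finite $N$-cluster with $\gamma=1$ in which any $(n-1)(p-1)$ systems are co-stabilizable, but no gain stabilizes more than $1\%$ of the systems.

(b) For every $m\ge3$, there is an $N$-cluster of $m$ systems with $\gamma=1$ that is not co-stabilizable, although any $m-1$ of its members are.

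The proof is in Appendix E. Take $N=2^n$. By Proposition 1, the class in (a) needs exponentially many samples even for success probability $2\%$. Thus, for $p\ge2$, the dependence of (4) on $n$ and $p$ is optimal up to $\log n$.

In (b), take also $m=2^n$. A random gain then fails with probability $2^{-n}$ without using any data, but halving this probability takes exponentially many samples. Hence confidence cannot be amplified in learning to stabilize, and Theorem 2 cannot be restricted to polynomially many systems.

### B. A Second Source of Hardness

Let $n\ge4$, $p=3$, and $\tau=2^{-n}$. The first four states are $y_t\in\mathbb R^2$ and $s_t,\chi_t\in\mathbb R$, with
$$
\begin{aligned}
y_{t+1}&=2y_t+u_t^{(1:2)}+w_t^{(1:2)},\\
s_{t+1}&=\theta^\top y_t+w_t^{(3)},\\
\chi_{t+1}&=3\chi_t+\kappa\tau u_t^{(3)}+w_t^{(4)}.
\end{aligned} \tag{5}
$$
The other rows of $A$ and $B$ are zero. The class consists of the systems with $\kappa=1$ and $\|\theta\|\le\tau$, together with those with $\kappa=-1$ and $2\tau\le\|\theta\|\le4\tau$. The eigenvalue $2$ has two eigenvectors, so $\gamma=0$.

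**Theorem 4.** For this class and every $q\ge0$:

(a) Every $(n+3)$-cluster is co-stabilizable.

(b) Every subclass of $m$ systems has $N^*(\delta)\le n+\log_2(m/\delta)+4$.

(c) The whole class has $N^*(1/26)\ge2^n/55$.

The proof is in Appendix F. The trajectory explodes along one random direction and reveals only the corresponding component of $\theta$. Any alternative fixed in advance is rejected quickly, but some alternatives that depend on this direction survive. Inconsistency of least squares for repeated explosive eigenvalues was shown in [5]. Part (c) applies to all algorithms.

## V. Conclusion and Future Work

For regular classes, learning to stabilize is hard exactly when indistinguishable systems cannot be co-stabilized, provided that enough systems are considered together. Irregular classes can be hard for a reason that no subclass of exponential size detects.

Our results are statistical, and we do not claim that the final controller can be computed efficiently. We have not optimized the polynomial in (3). Characterizing the easy irregular classes and finding the smallest witness size for $p=1$ remain open.

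## Appendix

### A. Proof of Proposition 1

We first record three properties of $D$.

**Lemma 1.** Let $S'-S=H\Delta$.

(a) For $1\le T\le N$, we have $D_T\le D_N/\lfloor N/T\rfloor\le(2T/N)D_N$.

(b) Under any algorithm, $\mathbb E_S\sum_{t<T}\|\Delta z_t\|^2\le2D_T(S,S')$.

(c) If $D(S,S';\Sigma)\le1/4$, then $\frac14\Gamma_S(\Sigma)\preceq\Gamma_{S'}(\Sigma)\preceq4\Gamma_S(\Sigma)$.

*Proof.* (a) Apply $\lfloor N/T\rfloor$ independent copies of an optimal $T$-step input, followed by zeros. Within a block, $z_t$ is the response to that block's input and noise plus an independent term. Each block therefore contributes at least $D_T$.

(b) Write $z=z^u+z^w$, where the two terms are the linear responses to the realized input and noise. The matrix $\Sigma=\mathbb E\,uu^\top$ belongs to $\mathcal U_T$, and
$$
\mathbb E\|\Delta z\|^2\le2\mathbb E\|\Delta z^u\|^2+2\mathbb E\|\Delta z^w\|^2=2D(S,S';\Sigma).
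$$

(c) Write $u=\Sigma^{1/2}\nu$ with $\nu$ standard Gaussian. For a row $v$, let $G_v$ and $G'_v$ be the linear maps from $(\nu,w)$ to $(vz_t)_{t<N}$ under $S$ and $S'$. The trajectory of $S$ driven by $(\nu,w)$ equals that of $S'$ driven by $(\nu,w-\Delta z)$. Thus $G_v=G'_v(I-E)$, where $\|E\|^2\le\|E\|_F^2=D(S,S';\Sigma)\le1/4$. The claim follows from $v\Gamma_Sv^\top=\|G_v\|_F^2$ and $v\Gamma_{S'}v^\top=\|G'_v\|_F^2$. ∎

*Proof of Proposition 1.* Fix an algorithm, a measure $\mu$ as in Definition 4, and a system $S_0$ in its support. Expectations below are under $S_0$. For $S=S_0+H\Delta$ in the support, the likelihood ratio $\ell_S$ of the data satisfies
$$
\log\ell_S=\sum_{t<T}w_t^\top\Delta z_t-\frac12\sum_{t<T}\|\Delta z_t\|^2,
$$
because the factors contributed by the policy cancel.

Let $\Gamma=\mathbb E\sum_{t<T}z_tz_t^\top$ and $\bar z_t=(\Gamma^\dagger)^{1/2}z_t$. Almost surely $z_t=\Gamma^{1/2}\bar z_t$. By Lemma 1, $\|\Delta\Gamma^{1/2}\|_F^2\le\eta:=4T/N$. Hence, simultaneously for all $S$ in the support,
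$$
\log\ell_S\ge-\sqrt\eta\,X-\frac\eta2Y,\qquad X=\Big\|\sum_{t<T}w_t\bar z_t^\top\Big\|_F,\quad Y=\sum_{t<T}\|\bar z_t\|^2 .
$$
We have $\mathbb EY\le n+p\le2n$. Orthogonality of martingale differences gives $\mathbb EX^2=r\,\mathbb EY\le2n^2$.

Let $f=\inf_K\mu\{S:K\text{ fails on }S\}$, and let $\hat K$ be the output. By Jensen's inequality, the $\mu$-average of the failure probability is
$$
\mathbb E\int\mathbf 1\{\hat K\text{ fails on }S\}\,\ell_S\,d\mu(S)\ \ge\ f\,e^{-n\sqrt{2\eta}-n\eta}\ \ge\ f\,e^{-7n\sqrt{T/N}} .
$$
Take the supremum over $\mu$. ∎

### B. Proof of Proposition 2

The first lemma uses the condition on explosive eigenvalues.

**Lemma 2.** Let $F$ be a nonzero $A$-invariant subspace on which all eigenvalues have modulus greater than one, and let $A_F$ be the restriction of $A$. Suppose that $\xi\in F$ satisfies $|y\xi|\ge b>0$ for every unit left eigenvector $y$ of $A_F$. Then every row $a$ on $F$ satisfies
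$$
\max_{0\le j<n}|aA_F^j\xi|\ge\frac b4\Big(\frac{\gamma b}{4(1+M)\|\xi\|}\Big)^n\|a\| .
$$

*Proof.* Let $\|a\|=1$ and $\beta=\gamma b/(4\|\xi\|)\le\gamma/4$. List the eigenvalues of $A_F$ with multiplicity as $\lambda_1,\lambda_2,\dots$. Put $a_0=a$ and $a_j=a_{j-1}(A_F-\lambda_jI)$. Since $a_{\dim F}=0$, there is a first $j<n$ with $\|a_{j+1}\|\le\beta\|a_j\|$. For this $j$ we have $\|a_j\|\ge\beta^j$.

Write $a_j/\|a_j\|=cy+y'$, where $y$ is a unit left eigenvector for $\lambda_{j+1}$ and $y'\perp y$. If $\dim F=1$, then $y'=0$. Otherwise, by the Courant–Fischer theorem, the second smallest singular value of $A_F-\lambda_{j+1}I$ is at least $\gamma$. In both cases $\|y'\|\le\beta/\gamma$, and so $|c|\ge1/2$. Therefore
$$
|a_j\xi|\ge\beta^j\,(b/2-b/4).
$$
Expanding the product that defines $a_j$ gives $|a_j\xi|\le(1+M)^j\max_{i\le j}|aA_F^i\xi|$. ∎

We may assume $N>n$, at the cost of a factor $n+1$ in (2). The experiment has $J$ *rounds*. Each round consists of $k$ consecutive *blocks* of $N$ steps, and the state is never reset. In round $j$, the input of each block is an independent Gaussian draw with covariance $\Sigma_j\in\mathcal U_N$. We take $\Sigma_1=I/p$, and $\Sigma_j$ may depend on the preceding rounds. Put
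$$
\Lambda_j=\sum_{i\le j}\Gamma_S(\Sigma_i).
$$
The covariance of $z_n$ shows that $\Lambda_1\succeq(\gamma^2/p)I$.

**Lemma 3.** Let $0<\varepsilon<1$ and $k\ge\operatorname{poly}\big(n,J,1/\varepsilon,\log\frac{MN}{\gamma\delta}\big)$, for a suitable universal polynomial. With probability at least $1-\delta$, every least-squares estimate after $J$ rounds has the form $S+H\Delta$, where each row $v$ of $\Delta$ satisfies $v\Lambda_Jv^\top\le\varepsilon^2$.

*Proof.* Put $T=JkN$ and $|v|=(v\Lambda_Jv^\top)^{1/2}$, and write $vz=(vz_t)_{t<T}$. It suffices to exclude the existence of a row $v=(a,b)$ and an index $i\le r$ with
$$
|v|=\varepsilon,\qquad\|vz\|^2\le\langle vz,w^{(i)}\rangle. \tag{6}
$$
Indeed, by the normal equations, row $i$ of $H^\dagger(\hat S-S)$ satisfies the inequality in (6) with equality. Scaling this row down preserves the inequality. If $lH=0$, the row $v=l(\hat S-S)$ satisfies $vz=0$, so it can be rescaled to satisfy (6) unless it vanishes.

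Below, $Q$ denotes deterministic quantities, which may change from line to line, with
$$
0\le\log Q\le\operatorname{poly}\Big(n,J,\log\frac{MT}{\gamma\delta}\Big).
$$
Let $L\ge2$ be a sufficiently large polynomial in the same arguments and $\log(1/\varepsilon)$. None of the quantities $Q$ depends on $L$. We require
$$
k\ge3\cdot10^4\,nL/\varepsilon^2. \tag{7}
$$
Since $L$ depends on $k$ only through $\log T$, this follows from a bound on $k$ of the stated form. Call a quantity *negligible* if it is at most $Qe^{-L/(4n)}$.

*Step 1: Splitting the spectrum.* Divide $(0,L/T)$ into $n+1$ equal open intervals. One of them, say $(\alpha-2g,\alpha+2g)$, contains no number $\log|\lambda|$ with $\lambda$ an eigenvalue of $A$. Note that $gT\ge L/(8n)$.

Let $\Pi$ be the spectral projector for the eigenvalues of modulus less than $e^\alpha$, and let $F=\ker\Pi$. On the circles $|\lambda|=e^{\alpha\pm g}$,
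$$
\|(\lambda I-A)^{-1}\|\le\frac{\|\lambda I-A\|^{n-1}}{|\det(\lambda I-A)|}\le\frac{(M+3)^{n-1}}{g^n}\le Q. \tag{8}
$$
Cauchy's estimates for the Laurent coefficients of the resolvent give, for $t\ge0$,
$$
\|A^t\Pi\|\le Qe^{(\alpha-g)t},\qquad\|A_F^{-t}(I-\Pi)\|\le Qe^{-(\alpha+g)t}. \tag{9}
$$
Let $e_t=Bu_t+Hw_t$, and define
$$
\rho_t=\sum_{j=t}^{T-1}A_F^{t-j-1}(I-\Pi)e_j,\qquad \xi=\rho_0 .
$$
Then
$$
x_t=\Pi x_t+A^t\xi-\rho_t. \tag{10}
$$
By Markov's inequality, $\|u\|^2+\|w\|^2\le8nT/\delta$ except with probability $\delta/4$. On this event, for all $t<T$,
$$
\|u\|,\ \|w\|,\ \|\rho_t\|\le Q,\qquad\|\Pi x_t\|\le Qe^{(\alpha-g)T}. \tag{11}
$$

*Step 2: The explosive part is fully excited.* This step is vacuous if $F=\{0\}$. For each eigenvalue of $A_F$, fix a unit left eigenvector, which is unique up to a phase. Let $y$ be its real or imaginary part, chosen so that $\|y\|\ge1/2$. Let $Y_j$ be the contribution of the first $j$ rounds to $y\xi$.

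The variable $Y_1$ is a centered Gaussian. Its first $n$ terms are $\sum_{t<n}a'A^{n-1-t}e_t$, where $a'=yA_F^{-n}(I-\Pi)$ has norm at least $M^{-n}/2$. Its standard deviation is thus at least $\gamma M^{-n}/(2\sqrt p)$.

Given the first $j$ rounds, $Y_{j+1}$ is Gaussian with mean $Y_j$. A Gaussian density is at most $1/(4x)$ at distance $x$ from its mean, whatever the variance. Hence, for $s\le1/2$ and $Y_j\ne0$,
$$
\mathbb P\big(|Y_{j+1}|\le s|Y_j|\ \big|\ \text{first }j\text{ rounds}\big)\le s .
$$
Take $s=\delta/(4nJ)$. Except with probability $\delta/4$, we obtain $|y\xi|\ge s^J\gamma M^{-n}/(2\sqrt p)\ge1/Q$ for all the eigenvalues. Writing $a_F$ for the restriction of a row $a$ to $F$, Lemma 2 now gives
$$
\|a_FA_F^{T-n}\|\le Q\max_{t<T}|aA^t\xi|\qquad\text{for every }a. \tag{12}
$$

*Step 3: A small deterministic net.* The vector $\xi$ depends on the whole trajectory. However, every sequence $(aA^t\xi)_{t<T}$ solves the recurrence given by the characteristic polynomial of $A_F$. The solutions form a deterministic space $\mathcal D$ of dimension at most $n$. For $v=(a,b)$ and $d\in\mathcal D$, put
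$$
v^s=(a\Pi,b),\qquad\zeta_t(v,d)=v^sz_t+d_t .
$$
Choose $e^{-2L}$-nets of the Euclidean balls of radius $e^{2L}$ for $v$ and for $d$. Their product has at most $(3e^{4L})^{3n}\le e^{15nL}$ points.

Fix a net point. Since $\zeta_t$ is determined before $w_t$ is drawn, $\mathbb E\exp\big(\frac12\langle\zeta,w^{(i)}\rangle-\frac18\|\zeta\|^2\big)=1$. Therefore, except with probability $ne^{-16nL}$,
$$
\langle\zeta,w^{(i)}\rangle\le\tfrac14\|\zeta\|^2+32nL\qquad\text{for all }i. \tag{13}
$$

Given the past, the part of $\zeta$ in one block of round $j$ is a Gaussian vector whose covariance has trace $\sigma^2=v^s\Gamma_S(\Sigma_j)(v^s)^\top$. Its squared norm is at least $\sigma^2/2$ with conditional probability at least $1/12$. To see this, remove the mean by Anderson's inequality, and apply the Paley–Zygmund inequality with the fourth-moment bound $3\sigma^4$. By the Azuma–Hoeffding inequality, this event occurs in at least $k/24$ blocks of every round, except with probability $Je^{-k/288}$. In that case,
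$$
\|\zeta\|^2\ge\frac{k}{48}|v^s|^2. \tag{14}
$$
By (7), inequalities (13) and (14) hold on the entire net except with probability $(n+J)e^{-nL}\le\delta/2$.

*Step 4: Excluding (6).* Work on the intersection of the preceding events, and suppose that $v=(a,b)$ satisfies (6). Then $\|v\|\le\sqrt p/\gamma$ and $\|vz\|\le\|w\|\le Q$. Put $d_t=aA^t\xi$. Equations (10) and (11) give $\|d\|\le Qe^{(\alpha-g)T}$. For $t<N$, (9) and (12) imply
$$
\|a_FA_F^t\|\le Qe^{(\alpha-g)T}e^{-(\alpha+g)(T-n-t)}\le Qe^{-2gT},
$$
where we used $(\alpha+g)(n+t)\le2NL/T\le1$. This bound is negligible. Consequently $|v-v^s|$ is negligible, and so is $\|vz-\zeta(v,d)\|=\|(a\rho_t)_{t<T}\|$.

For large $L$, both $v$ and $d$ lie in the balls of Step 3. Let $(v',d')$ be a nearest net point, and let $\zeta'=\zeta(v',d')$. By (9) and (11), both $\|\zeta'-\zeta(v,d)\|$ and $|(v')^s-v^s|$ are at most $Qe^{-L}$. We can therefore fix $L$ so large that
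$$
\|\zeta'-vz\|\max\{1,\|w\|\}\le1,\qquad|(v')^s|\ge\varepsilon/2 .
$$
Now (6) and (13) yield
$$
\|\zeta'\|^2\le2\|vz\|^2+2\le2\langle\zeta',w^{(i)}\rangle+4\le\tfrac12\|\zeta'\|^2+64nL+4 .
$$
Thus $\|\zeta'\|^2\le136nL$. But (14) and (7) give $\|\zeta'\|^2\ge k\varepsilon^2/192>136nL$, a contradiction. ∎

*Proof of Proposition 2.* Let $\hat S_j$ be the minimum-norm least-squares estimate after $j$ rounds. Choose $\Sigma_{j+1}$ so that $\det\Gamma_{\hat S_j}(\Sigma_{j+1})$ is at least half of its maximum over $\mathcal U_N$. Taking the first such matrix in a fixed countable dense subset makes the policy measurable. The final estimate is $\hat S=\hat S_J$.

Set $\varepsilon=1/(100n)$, and choose $J=O(n\log(nN))$ with $2^{J-1}>(JnN)^{2n}$. Apply Lemma 3 after each round with failure probability $\delta/J$. The total length has the form (2). On the resulting event, for all $j$, $\Sigma$, and $c>0$,
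$$
\Gamma_S(\Sigma)\preceq c\Lambda_j\quad\Longrightarrow\quad D(S,\hat S_j;\Sigma)\le cn\varepsilon^2. \tag{15}
$$
In particular, Lemma 1(c) shows that $\Gamma_{\hat S_j}(\Sigma_1)\succ0$, so the maximal determinant is positive.

We claim that
$$
\Gamma_{\hat S_j}(\Sigma)\preceq11n\,\Gamma_{\hat S_j}(\Sigma_{j+1})\qquad\text{for all }\Sigma\in\mathcal U_N. \tag{16}
$$
Let $\lambda$ be the largest eigenvalue of $\Gamma_{\hat S_j}(\Sigma_{j+1})^{-1}\Gamma_{\hat S_j}(\Sigma)$. Mixing $\Sigma$ into $\Sigma_{j+1}$ with weight $t=1/(n+p)$ multiplies the determinant by at least $(1-t)^{n+p-1}t\lambda\ge\lambda/(2en)$. This factor is at most two, which proves (16).

Every $\Sigma\in\mathcal U_N$ satisfies $\Sigma\preceq NI=pN\Sigma_1$. Hence $\Lambda_J\preceq JnN\Lambda_1$. By the choice of $J$, some $j<J$ has $\det\Lambda_{j+1}\le2\det\Lambda_j$, which implies $\Gamma_S(\Sigma_{j+1})\preceq\Lambda_j$.

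For this $j$, (15) gives $D(S,\hat S_j;\Sigma_{j+1})\le n\varepsilon^2$. Lemma 1(c) and (16) then give $D(\hat S_j,S;\Sigma)\le44n^2\varepsilon^2\le1/4$ for every $\Sigma$. Applying Lemma 1(c) and (16) again,
$$
\Gamma_S(\Sigma)\preceq4\Gamma_{\hat S_j}(\Sigma)\preceq44n\,\Gamma_{\hat S_j}(\Sigma_{j+1})\preceq176n\,\Gamma_S(\Sigma_{j+1})\preceq176n\,\Lambda_J .
$$
Finally, (15) for the last round yields $D_N(S,\hat S)\le176n^2\varepsilon^2<1/25$. ∎

### C. Proof of Theorem 1

We use the following form of Fan's minimax theorem [15]. Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be convex. If $f(x,y)$ is affine in each variable and upper semicontinuous in $x$, then $\inf_y\max_xf=\max_x\inf_yf$.

For a possible estimate $\hat S$, define
$$
U(\hat S)=\{S\in\mathcal C_n:D_N(S,\hat S)\le1/25\}.
$$
The defining condition is closed jointly in $(S,\hat S)$, so this set is compact. It is also an $N$-cluster. Indeed, for $S_1,S_2\in U(\hat S)$, Lemma 1(c) gives $\Gamma_{S_1}(\Sigma)\preceq16\Gamma_{S_2}(\Sigma)$ for all $\Sigma$. The triangle inequality then gives $D_N(S_1,S_2)^{1/2}\le1/5+4/5$.

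The systems on which a fixed controller fails form a closed set. Apply the minimax theorem to the failure probability, with $X$ the probability measures on $U(\hat S)$ and $Y$ the finitely supported distributions on controllers. We obtain a distribution $\nu$ such that
$$
\nu\{K:K\text{ fails on }S\}<\operatorname{def}(N)+\delta/2\qquad\text{for all }S\in U(\hat S). \tag{17}
$$
If $U(\hat S)$ is empty, any $\nu$ will do.

For a fixed $\nu$, the set of $\hat S$ satisfying (17) is open, by compactness of $\mathcal C_n$. Countably many of these open sets cover all possible estimates. Selecting the first one that contains $\hat S$ makes $\nu$ a measurable function of $\hat S$.

The algorithm runs the policy of Proposition 2 with failure probability $\delta/2$ and then draws a controller from $\nu$. The true system lies in $U(\hat S)$ with probability at least $1-\delta/2$. Thus $R(T)\le\operatorname{def}(N)+\delta$. Taking $N=N_{\rm co}(\delta/2)$ and replacing the additive error by $\delta/2$ proves the upper bound in (3).

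For the lower bound, let $1\le N<N_{\rm co}(2\delta)$. If $T\le N/(200n^2)$, then Proposition 1 gives $R(T)\ge0.6\operatorname{def}(N)>\delta$. ∎

### D. Proofs of Proposition 3, Theorem 2, and Corollary 1

We use two published results.

- Suppose that membership in a family of sets with $k$ real parameters is a Boolean combination of $s$ polynomial inequalities of degree at most $\ell$. Then the family has VC dimension at most $2k\log_2(8e\ell s)$ [16].
- For a family of VC dimension at most $d$, draw $O(d\varepsilon^{-1}\log(2/\varepsilon))$ independent samples. With probability at least $1/2$, every member of measure at least $2\varepsilon$ contains at least an $\varepsilon$ fraction of the samples [17].

*Proof of Proposition 3.* A controller has $(n+q)(p+q)$ parameters. By the Schur–Cohn criterion, closed-loop stability is a conjunction of $n+q$ polynomial inequalities of degree $O((n+q)^2)$. The failure sets of controllers therefore have VC dimension $O((n+q)(p+q)\log(n+q))$. Choose a measure on an $N$-cluster under which every failure set has measure greater than $2\varepsilon$, and sample from it. ∎

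*Proof of Theorem 2.* Suppose that the class is poly($n$)-stabilizable. An $N$-cluster of $m$ systems that is not co-stabilizable gives $\operatorname{def}(N)\ge1/m$. Proposition 1 then implies
$$
N<200n^2N^*\big(1/(2m)\big)\le\operatorname{poly}(n,\log m).
$$

Conversely, suppose that $P$ exists. We may take its coefficients to be positive. Let $m$ be given by (4) with $\varepsilon=\delta/4$, and put $N=\lceil P(n,\log m)\rceil$. Proposition 3 forces $\operatorname{def}(N)\le\delta/2$. Since $\log m\le\operatorname{poly}(n,\log(1/\delta))$, Theorem 1 gives the required bound on $N^*(\delta)$. ∎

*Proof of Corollary 1.* Let $\lambda$ be an eigenvalue of $A$. If a unit row $y$ satisfies $\|y[\lambda I-A\ \ B]\|\le s$, then $|yA^jB|\le(j+1)M^js$ for all $j$. Together with interlacing of singular values, this gives
$$
\sigma_{n-1}(\lambda I-A)\ge\sigma_n([\lambda I-A\ \ B])\ge\frac{\sigma_n([B\ \cdots\ A^{n-1}B])}{n^2M^n}.
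$$
Hence the class is regular.

Two members of an $N$-cluster satisfy $\|(A'-A)A^{N-2}\|\le1$. The argument of (8) and (9), applied on a circle between the unit circle and the spectrum, gives
$$
\|A'-A\|\le\|A^{2-N}\|\le e^{\operatorname{poly}(n)-N/\operatorname{poly}(n)} .
$$
Ackermann's formula provides a gain $K$ of norm at most $e^{\operatorname{poly}(n)}$ for which $A+BK$ is nilpotent. For $|\lambda|\ge1$, the resolvent of $A+BK$ has norm at most $\sum_{j<n}\|A+BK\|^j\le e^{\operatorname{poly}(n)}$. Thus $K$ stabilizes the entire cluster once $N\ge\operatorname{poly}(n)$, and Theorem 2 applies. ∎

### E. Proof of Theorem 3

Put $\tau=1/(2\sqrt N)$. In each construction below, the systems share the matrix $A$ and satisfy $\|B-B'\|\le2\tau$. They therefore form an $N$-cluster. In both cases $\gamma=1$ by inspection.

(a) Let
$$
A=\operatorname{diag}(3/2,0,\dots,0),\qquad B=\begin{bmatrix}0&g^\top\\h&0\end{bmatrix},\qquad g=e^{-s}g_0 .
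$$
Draw $h\in\mathbb R^{n-1}$ and $g_0\in\mathbb R^{p-1}$ uniformly from the balls of radius $\tau$, and $s$ uniformly from $[0,400n]$, all independently.

For fixed $K$, $h$, and $g_0$, the number $\det(\frac32I-A-BK)$ is proportional to $e^{-s}$, by linearity in the first row. Stability forces it into $[(1/2)^n,(5/2)^n]$. Thus each gain stabilizes the random system with probability at most $(\log5)/400<0.005$. The VC dimension is finite by Appendix D. By the uniform law of large numbers, no gain stabilizes more than $1\%$ of a sufficiently large sample, with positive probability.

Almost surely, any $(n-1)(p-1)$ of the sampled matrices $gh^\top$ are linearly independent, since rank-one matrices span the matrix space. For any such subset, we can solve the linear equations $g^\top K'h=-9/16$ for $K'$. The gain $K=\operatorname{diag}(1,K')$ gives each of these systems the characteristic polynomial $\lambda^{n-2}(\lambda-3/4)^2$.

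(b) It suffices to treat $n=p=2$, since we can pad $A$ and $B$ with zeros. Identify $\mathbb R^2$ with $\mathbb C$. Put $c=\cos(\pi/m)$ and $\varphi_j=2\pi j/m$, and define
$$
A=I,\qquad B_jx=\tau(e^{-i\varphi_j}x-c\bar x),\qquad j=1,\dots,m.
$$
Every gain has the form $Kx=\alpha x+\beta\bar x$, and
$$
\det(B_jK)=\tau^2(1-c^2)(|\alpha|^2-|\beta|^2),\qquad\operatorname{tr}(B_jK)=2\tau\big(\operatorname{Re}(e^{-i\varphi_j}\alpha)-c\operatorname{Re}\beta\big).
$$
Stability of $I+B_jK$ requires this determinant to be positive and this trace to be negative. Some $j$ has $\operatorname{Re}(e^{-i\varphi_j}\alpha)\ge c|\alpha|$. For that $j$, a negative trace implies $|\alpha|<|\beta|$, and hence a negative determinant. So no gain stabilizes all $m$ systems.

Now omit system $j$. Take $\beta=1$ and $\alpha=(1+\varepsilon)e^{i\varphi_j}$, where $\varepsilon>0$ satisfies $(1+\varepsilon)\cos(2\pi/m)<c$. For every $l\ne j$, the matrix $B_lK$ has positive determinant and negative trace. A small positive multiple of $K$ stabilizes all these systems. ∎

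### F. Proof of Theorem 4

The feedback $u^{(1:2)}=-2y$, $u^{(3)}=-3\kappa\chi/\tau$ stabilizes all systems with sign $\kappa$.

(a) Systems with opposite signs have $\|\theta-\theta'\|\ge\tau$. With zero input, $y_t$ has covariance at least $4^{t-1}I$ for $t\ge1$. Hence $D_{n+3}\ge\tau^24^{n+1}>1$ for such a pair, and an $(n+3)$-cluster contains only one sign.

(b) Apply zero input for $t+1$ steps, and use the sign of a member of the subclass that minimizes $|s_{t+1}-\theta'^\top y_t|$. A given member with the wrong sign can be selected only if $|(\theta-\theta')^\top y_t|\le2|w_t^{(3)}|$. Bounding the Gaussian density of the left side shows that this has probability at most $2^{2-t}/\tau$. Take $t=\lceil\log_2(4m/(\tau\delta))\rceil$ and apply a union bound.

(c) Fix a controller of any order. By linearity of the determinant in the rows for $s$ and $\chi$, the closed-loop characteristic polynomial at $\lambda=3$ equals $\kappa$ times an affine function of $\theta$. This value is positive for a stable closed loop. Therefore, for every $\omega\in\mathbb R^2$, the three systems
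$$
(\theta,+1),\qquad(\theta+\omega,-1),\qquad(\theta-\omega,-1) \tag{18}
$$
cannot be co-stabilized.

Fix an algorithm with $T$ samples and a realization of its data. Choose $\omega$ measurably so that $\omega\perp y_T$ and $\|\omega\|=3\tau$. As $\theta$ ranges over the disc $\|\theta\|\le\tau$, the points $\theta\pm\omega$ range over two disjoint discs inside the annulus $2\tau\le\|\theta\|\le4\tau$.

Let $w$ be the first four noise coordinates that explain the data under $(\theta,+1)$, and let $Z^2=\|u\|^2+\|w\|^2$. Solving (5) backward gives
$$
\omega^\top y_t=-\sum_{j=t}^{T-1}2^{t-j-1}\,\omega^\top\big(u_j^{(1:2)}+w_j^{(1:2)}\big).
$$
By Young's inequality, this sequence has norm at most $3\sqrt2\,\tau Z$. Changing $\kappa$ changes the fourth noise coordinate by at most $2\tau Z$ in norm. Thus the noise $w'$ that explains the same data under either of the other systems in (18) satisfies $\|w'-w\|\le5\tau Z$. Since $5\tau\le1$, both likelihood ratios against $(\theta,+1)$ are at least $e^{-7.5\tau Z^2}$.

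Integrate the failure probability with respect to area over the disc and the annulus. Their total area is $13\pi\tau^2$. By Fubini's theorem, we may fix the data and the output first. The output fails on at least one system in each triple (18), and translation by $\pm\omega$ preserves area. If $\delta$ is the worst-case failure probability, we obtain
$$
13\pi\tau^2\delta\ \ge\ \int_{\|\theta\|\le\tau}\mathbb E_{\theta,+1}\big[e^{-7.5\tau Z^2}\big]\,d\theta\ \ge\ \pi\tau^2e^{-37.5\tau T}.
$$
The last step uses Jensen's inequality and $\mathbb EZ^2\le5T$. Hence $R(T)\le1/26$ requires $T\ge(\log2)/(37.5\tau)\ge2^n/55$. ∎

## References

[1] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," in *Conference on Learning Theory*, 2022.

[2] X. Zeng, Z. Liu, Z. Du, N. Ozay, and M. Sznaier, "On the hardness of learning to stabilize linear systems," in *IEEE Conference on Decision and Control*, 2023, arXiv:2311.11151.

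[3] X. Zeng, N. Ozay, and M. Sznaier, "Benefits of linear dynamic state feedback in co-stabilization," arXiv:2609.23692, 2026.

[4] M. K. S. Faradonbeh, A. Tewari, and G. Michailidis, "Finite time identification in unstable linear systems," *Automatica*, vol. 96, 2018.

[5] T. Sarkar and A. Rakhlin, "Near optimal finite time identification of arbitrary linear dynamical systems," in *International Conference on Machine Learning*, 2019.

[6] A. Wagenmaker and K. Jamieson, "Active learning for identification of linear dynamical systems," in *Conference on Learning Theory*, 2020.

[7] A. Wagenmaker, M. Simchowitz, and K. Jamieson, "Task-optimal exploration in linear dynamical systems," in *International Conference on Machine Learning*, 2021.

[8] L. Treven, S. Curi, M. Mutný, and A. Krause, "Learning stabilizing controllers for unstable linear quadratic regulators from a single trajectory," in *Learning for Dynamics and Control*, 2021.

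[9] F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu, "Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability," in *Advances in Neural Information Processing Systems*, 2024.

[10] M. Vidyasagar, "Randomized algorithms for robust controller synthesis using statistical learning theory," *Automatica*, vol. 37, 2001.

[11] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," in *Conference on Learning Theory*, 2018.

[12] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canadian Journal of Mathematics*, vol. 12, 1960.

[13] Y. Abbasi-Yadkori and C. Szepesvári, "Regret bounds for the adaptive control of linear quadratic systems," in *Conference on Learning Theory*, 2011.

[14] V. Blondel, *Simultaneous Stabilization of Linear Systems*. Springer, 1994.

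[15] K. Fan, "Minimax theorems," *Proceedings of the National Academy of Sciences*, vol. 39, 1953.

[16] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

[17] Y. Li, P. M. Long, and A. Srinivasan, "Improved bounds on the sample complexity of learning," *Journal of Computer and System Sciences*, vol. 62, 2001.
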